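# A Sharp Factor-Two Hardness Threshold for the Pickup and Delivery Traveling Salesman Problem with FIFO Loading on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the approximability of the Euclidean pickup and delivery traveling salesman problem with first-in-first-out loading, for an uncapacitated vehicle that starts and ends at the same depot. We prove that the problem is NP-hard to approximate within any constant smaller than 2, even when all locations lie on a line. Every constant larger than 2 can be achieved in polynomial time in any fixed dimension. In the plane, and for each fixed $q\ge2$, the same reduction gives the sharp threshold $2q$ for a vehicle with $q$ FIFO lanes and the sharp threshold $q$ for the double traveling salesman problem with $q$ stacks. Unless P = NP, no lower bound computable in polynomial time can therefore guarantee a fixed gap below 50% for the FIFO problem.

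Keywords: Traveling salesman problem, pickup and delivery, FIFO loading, multiple stacks, hardness of approximation.

## 1 Introduction

In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle must carry each of $n$ items from its origin to its destination along a shortest closed route. The *TSPPD with FIFO Loading* (TSPPDF) adds the requirement that the items leave the vehicle in the order in which they entered it.

Erdogan et al. (2009) introduced the TSPPDF and proved it NP-hard. Exact algorithms were given by Carrabs et al. (2007) and by Cordeau et al. (2010), whose work is our starting point. The latter authors derived many families of valid inequalities, yet their strongest linear relaxation left an average gap of about 11% on small planar instances, and some instances with 15 requests remained unsolved. This raises the question of how accurately any efficient method can estimate the cost of a FIFO route. The Euclidean TSP has a polynomial-time approximation scheme (Arora, 1998), and one might hope that the TSPPDF has one too. We know of no earlier result that excludes this.

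A related problem is the *Double TSP with Multiple Stacks* (DTSPMS) of Petersen and Madsen (2009), in which a pickup tour loads $q$ stacks and a delivery tour empties them. Alfandari and Toulouse (2020) gave a $3q/2$-approximation for symmetric metric costs by solving one TSP in the sum of the pickup and delivery distances. They showed that this reduction can lose a factor $q$. Their hardness results are inherited from the TSP, so they leave open whether other algorithms can avoid this loss.

Strong hardness results are known for routing problems with other side constraints. Charikar et al. (1997) treat the TSP on a line when an arbitrary partial order is part of the input. Zhao and Xiao (2026) treat capacitated dial-a-ride in general metrics under the Exponential Time Hypothesis. Neither model has a loading rule. On the other hand, the TSPPD with unit capacity is polynomially solvable on a line (Atallah and Kosaraju, 1988).

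In this article we show that, unless P = NP, the infimum of the ratios achievable in polynomial time for the uncapacitated, single-depot TSPPDF is exactly 2 in Euclidean space of every fixed dimension, including dimension one. For fixed $q\ge 2$ and every fixed dimension at least two, it is exactly $2q$ for a vehicle with $q$ FIFO lanes and exactly $q$ for the DTSPMS. The upper bounds follow directly from the argument of Alfandari and Toulouse and the scheme of Arora. Our contribution is the matching lower bounds. One step of their proof, the recursion in Section 3.2, adapts the composition used by Halperin and Krauthgamer (2003) for the group Steiner tree problem.

Section 2 defines the problems, states the results and proves the upper bounds. Section 3 constructs hard families of affine subspaces, and Section 4 turns them into routing instances. The proofs are completed in Section 5, and Section 6 concludes.

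## 2 Problem Definition and Main Results

Request $i\in\{1,\dots,n\}$ has pickup node $i$ and delivery node $n+i$. We call these nodes *stops*. Nodes $0$ and $2n+1$ are the depots. Each node has a location in a metric space, several nodes may share a location, and $c_{ij}=c_{ji}$ is the distance between the locations of $i$ and $j$.

In the *$q$-TSPPDF*, the two depots have the same location, as in the test instances of Cordeau et al. (2010). A solution is a route from $0$ to $2n+1$ through all stops, together with an assignment of the requests to $q$ uncapacitated *lanes*. Each pickup must precede its delivery, and the requests of each lane must be delivered in the order in which they are picked up. The TSPPDF is the case $q=1$.

In the *$q$-DTSPMS*, a solution consists of a tour through $0$ and the pickups, a tour through $2n+1$ and the deliveries, and an assignment of the requests to $q$ stacks of a given capacity, which is at least $n/q$. The requests of each stack must be delivered in the reverse of their pickup order. The cost is the total length of the two tours.

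We write $\mathrm{OPT}$ for the optimal cost. A problem is *NP-hard to approximate within $\rho$* if a polynomial-time reduction maps each Boolean formula to an instance and a number $\theta>0$, with $\mathrm{OPT}\le\theta$ if the formula is satisfiable and $\mathrm{OPT}>\rho\theta$ otherwise. Throughout, $q$ and $\varepsilon\in(0,1)$ are constants.

**Theorem 1** *The TSPPDF is NP-hard to approximate within $2-\varepsilon$, even when all locations are integers in the interval $[0,n]$ and every delivery lies to the right of its pickup. In Euclidean space of any fixed dimension, it has a polynomial-time $(2+\varepsilon)$-approximation algorithm.*

Without the FIFO rule, the instances in Theorem 1 are solved by a single sweep of the line.

**Theorem 2** *Let $q\ge2$. In the Euclidean plane, the $q$-TSPPDF is NP-hard to approximate within $2q-\varepsilon$, and the $q$-DTSPMS within $q-\varepsilon$. The latter holds both for uncapacitated stacks and for stacks of capacity $n/q$. In Euclidean space of any fixed dimension, the ratios $2q+\varepsilon$ and $q+\varepsilon$, respectively, can be achieved in polynomial time.*

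In general metrics, these factors multiply the hardness of the TSP itself.

**Theorem 3** *Suppose that the metric TSP is NP-hard to approximate within a constant $\gamma>1$. Then, in general metrics, the $q$-TSPPDF is NP-hard to approximate within $2q\gamma-\varepsilon$ for $q\ge1$, and the $q$-DTSPMS within $q\gamma-\varepsilon$ for $q\ge2$.*

We first prove the upper bounds. Define distances on $\{0,1,\dots,n\}$ by

$$\hat c_{ij}=c_{ij}+c_{n+i,n+j},\qquad \hat c_{0j}=\hat c_{j0}=c_{0j}+c_{2n+1,n+j}\qquad(1\le i,j\le n),$$

and let $\hat z$ be the length of a shortest tour for $\hat c$. The DTSPMS part of the next proposition is due to Alfandari and Toulouse (2020, Lemma 3.1 and Proposition 3.3), and the FIFO part has essentially the same proof.

**Proposition 1** *In both problems, every tour for $\hat c$ yields a feasible solution of no greater cost. Moreover, $\hat z\le2q\,\mathrm{OPT}$ for the $q$-TSPPDF and $\hat z\le q\,\mathrm{OPT}$ for the $q$-DTSPMS.*

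**Proof.** Given a tour, make all pickups in its order. Then make all deliveries in the same order (for lanes) or in the reverse order (for stacks). Every assignment to lanes or stacks is compatible with these orders, and the triangle inequality bounds the cost.

Now take an optimal solution and one of its lanes. Form a cycle through $0$ and the requests of this lane, in pickup order. The pickup part and the delivery part of its $\hat c$-length are each obtained by shortcutting the route, so the cycle has length at most $2\,\mathrm{OPT}$. For a stack, the two parts are obtained by shortcutting the two different tours, and the length is at most $\mathrm{OPT}$. Concatenating the $q$ cycles and shortcutting gives the result. $\square$

If the locations lie in $\mathbb R^k$, then $\hat c$ is induced by the norm $\|x\|_2+\|y\|_2$ on $\mathbb R^k\times\mathbb R^k$. The TSP has a polynomial-time approximation scheme in every fixed dimension, for the Euclidean norm and for other Minkowski norms such as this one (Arora, 1998). This proves the algorithmic statements of Theorems 1 and 2.

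## 3 Hard Families of Affine Subspaces

In this section we construct a family of affine subspaces with one of two properties. Either a set of vectors with few distinct prefixes meets all the subspaces, or every such set misses almost all of them. For a set $Z$ of sequences, let $\nu_j(Z)$ be the number of distinct prefixes of length $j$ of its members. In particular, $\nu_0(Z)=1$ unless $Z$ is empty.

### 3.1 A gap problem from the literature

A *triple system* consists of a set $U$ of $3m$ elements and a family $\mathcal T$ of three-element subsets of $U$. We use the theorem of Petrank (1994) on bounded three-dimensional matching. It provides constants $B\ge2$ and $\delta_0\in(0,1)$ with the following property. For triple systems in which every element lies in at most $B$ triples, it is NP-hard to distinguish those having $m$ disjoint triples from those having at most $(1-\delta_0)m$ disjoint triples. Put

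$$\delta=\frac{\delta_0}{3B+1},\qquad \eta=\frac{\delta}{8B^2}.$$

**Proposition 2** *Fix $m_0$. For triple systems with $m\ge m_0$ in which every element lies in at least one and at most $B$ triples, it is NP-hard to distinguish the following cases:*

- *(Y) some subfamily of $\mathcal T$ covers every element exactly once;*
- *(N) for every subfamily of $\mathcal T$, at least $\delta|U|$ elements are not covered exactly once.*

**Proof.** Suppose that a subfamily covers all but $k$ elements exactly once. Delete its triples that contain an element covered more than once. At most $Bk$ triples are deleted, and the remaining ones are disjoint and miss at most $(3B+1)k$ elements. Thus the second case of Petrank's theorem implies (N).

A system with an element in no triple cannot satisfy (Y). It can be replaced by the system $\{1,2,3\},\{1,4,5\},\{2,4,6\}$, which satisfies (N) because $\delta<1/6$. Finally, taking $m_0$ disjoint copies preserves both cases. $\square$

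### 3.2 Recursive tests

For each $u\in U$, number the triples that contain $u$. A *word* of depth $h$ is a sequence $(S_1,\dots,S_h,\tau)\in\mathcal T^h\times\{1,\dots,m\}$. Its *stem* is $(S_1,\dots,S_h)$ and its *tag* is $\tau$. We define *tests* recursively.

- A test of depth $0$ is a tag. It accepts only the word consisting of that tag.
- A test of depth $h\ge1$ is a tuple $(u,g_1,\dots,g_B)$, where $u\in U$ and each $g_k$ is a test of depth $h-1$. It accepts $(S_1,\dots,S_h,\tau)$ if, for some $k$, the triple $S_1$ is the $k$th triple containing $u$ and $g_k$ accepts $(S_2,\dots,S_h,\tau)$.

A test of depth $h$ accepts at least one and at most $B^h$ words. If $\mathcal C$ is an exact cover, induction shows that every test accepts a word with stem in $\mathcal C^h$.

All probabilities below refer to a uniformly random test. They are only a way of counting, and the reduction is deterministic. The entries of a random test are independent. Its entries from $U$ determine which stems occur in accepted words, and a given stem occurs with probability $m^{-h}$. Different stems are checked against different tag entries, and two words with the same stem are never both accepted. Hence

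$$\Pr[\text{two given distinct words are both accepted}]\le m^{-h-2}.\tag{1}$$

For $W\subseteq\mathcal T^h$, let $\pi(W)$ be the probability that some word with stem in $W$ is accepted, and let

$$\kappa(W)=\sum_{j=0}^h\frac{\nu_j(W)}{m^j}.$$

In case (Y), the set $W=\mathcal C^h$ has $\pi(W)=1$ and $\kappa(W)=h+1$. In case (N), the ratio $\kappa/\pi$ grows quadratically with $h$. This estimate is analogous to the bound of Lyons (1992) on percolation in trees.

**Proposition 3** *In case (N), every $W\subseteq\mathcal T^h$ satisfies $\kappa(W)\ge\frac{\eta}{4}(h+1)^2\,\pi(W)$.*

**Proof.** Let $\varphi(x)=x+x^2/4$. We prove by induction on $h$ the stronger bound $\kappa(W)\ge\frac\eta4(h+1)^2\varphi(\pi(W))$. It is clear if $W$ is empty or $h=0$.

Otherwise, let $W_S=\{w:(S,w)\in W\}$ and $x_S=\pi(W_S)$ for $S\in\mathcal T$, and write $\pi=\pi(W)$. By independence, $\pi$ is the average over $u\in U$ of

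$$f_u=1-\prod_{S\ni u}(1-x_S).$$

For $\alpha,\beta\in[0,1]$ we have

$$\varphi(\alpha)+\varphi(\beta)-\varphi(\alpha+\beta-\alpha\beta)\ \ge\ \alpha\beta+\frac{\alpha^2+\beta^2-(\alpha+\beta)^2}{4}=\frac{\alpha\beta}{2}.$$

Applying this repeatedly shows that $e_u=\sum_{S\ni u}\varphi(x_S)-\varphi(f_u)$ is nonnegative, and that $e_u\ge x_Sx_{S'}/2$ for any two distinct triples $S,S'$ containing $u$. Since each triple contains three of the $3m$ elements,

$$\frac1m\sum_{S\in\mathcal T}\varphi(x_S)=\varphi(\pi)+\frac1{|U|}\sum_{u\in U}\Big(e_u+\frac{(f_u-\pi)^2}{4}\Big).\tag{2}$$

Consider the subfamily $\{S:x_S\ge\pi/(2B)\}$. If it does not cover $u$, then $f_u\le\pi/2$, and the term of $u$ in (2) is at least $\pi^2/16\ge\pi^2/(8B^2)$. If it covers $u$ at least twice, then $e_u\ge\pi^2/(8B^2)$. By (N), the right-hand side of (2) is therefore at least $\varphi(\pi)+\eta\pi^2$.

The induction hypothesis now gives

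$$\kappa(W)=1+\frac1m\sum_S\kappa(W_S)\ \ge\ 1+\frac{\eta h^2}{4}\big(\varphi(\pi)+\eta\pi^2\big)\ \ge\ \frac{\eta h^2}{4}\varphi(\pi)+\eta h\pi,$$

where the last step uses $1+(\eta h\pi/2)^2\ge\eta h\pi$. As $\pi\ge\frac45\varphi(\pi)$ and $h^2+\frac{16}{5}h\ge(h+1)^2$ for $h\ge1$, the claim follows. $\square$

### 3.3 From tests to subspaces

Fix $h\ge1$, let $\mathcal G$ be the set of tests of depth $h$, and put $D=2B^h$ and $d=h+D$. Choose a prime $p$ with $m|\mathcal T|^h<p\le2m|\mathcal T|^h$, and let $\mathbb F$ be the field with $p$ elements. Identify $\mathcal T$ with a subset of $\mathbb F$, and give each word its own nonzero element $\xi\in\mathbb F$. The *code vector* of the word $(S_1,\dots,S_h,\tau)$ is

$$(S_1,\dots,S_h,\xi,\xi^2,\dots,\xi^D)\in\mathbb F^d.$$

By the Vandermonde determinant, any set of at most $D$ code vectors is linearly independent. For $g\in\mathcal G$, let $A_g$ be the affine hull of the code vectors of the words accepted by $g$, and let $H_g$ be the linear subspace parallel to $A_g$.

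**Proposition 4** *The subspaces have the following properties.*

- *(i) In case (Y), some set $V\subseteq\mathbb F^d$ meets every $A_g$ and satisfies $\nu_j(V)\le m^{\min(j,h+1)}$ for all $j$.*
- *(ii) Every nonzero $z\in\mathbb F^d$ satisfies $\Pr[z\in H_g]\le m^{-h-2}$.*
- *(iii) In case (N), every $Z\subseteq\mathbb F^d$ satisfies*

$$\Pr[Z\cap A_g\ne\emptyset]\le\frac{4}{\eta h^2}\sum_{j=0}^h\frac{\nu_j(Z)}{m^j}+\frac{|Z|}{m^{h+2}}.\tag{3}$$

**Proof.** For (i), take the code vectors of the $m^{h+1}$ words with stem in $\mathcal C^h$, where $\mathcal C$ is an exact cover.

Since $D=2B^h$, a vector $z$ has at most one representation as a linear combination of at most $B^h$ code vectors with nonzero coefficients. If $z$ lies in $H_g$ or in $A_g$, this representation exists and $g$ accepts all the words that it uses. If $z\in H_g\setminus\{0\}$, the coefficients sum to zero, so at least two words are used. Then (1) gives (ii).

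If $z\in A_g$, the coefficients sum to one, so at least two words are used unless $z$ is itself a code vector. By (1), each member of $Z$ that is not a code vector lies in $A_g$ with probability at most $m^{-h-2}$. A code vector lies in $A_g$ only if $g$ accepts its word. Let $W$ be the set of stems of the words whose code vectors lie in $Z$. Then $\nu_j(W)\le\nu_j(Z)$ for $j\le h$, and Proposition 3 gives (iii). $\square$

## 4 The Reduction

Our instances consist of a central *hub* and $r$ *terminals*. Requests come in *bundles*, each of which joins a place in a terminal to a *site* in the hub. A bundle served alone costs at least $\ell^2$, where $\ell$ is a large integer, but $r$ bundles with a common site can be served together for about the same cost. The FIFO rule then ties the order in which they are served at the hub to the order in which they are served at the terminals. We place the bundles so that the resulting travel in the terminals counts prefixes, as in Proposition 4.

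### 4.1 Parameters

Let $r=2q$ for the $q$-TSPPDF and $r=q\ge2$ for the $q$-DTSPMS. Fix an integer $K\ge2q^2r^2$, which controls the precision, and note that $K\ge r+3$. Set $h=\lceil80K^4/\eta\rceil$. Take a triple system as in Proposition 2 with $m\ge10K^4D$, and construct the subspaces of Section 3.3. Define

$$N=|\mathcal G|\,p^d,\qquad \ell=KhD\,m^{h+1}N,\qquad E=N\ell^2.$$

For $0\le j\le d$, define

$$M_j=p^jm^{\min(j,h+1)},\qquad s_j=\begin{cases}E/(KhM_j)&\text{if } j\le h,\\ E/(KDM_j)&\text{if } j>h.\end{cases}\tag{4}$$

Each denominator in (4) divides $\ell$. Every $s_j$ is thus a positive multiple of $N\ell$, and in particular $s_j\ge2\ell$. Since $D\ge h$, we also have

$$s_j\ge p\,s_{j+1}\quad(j<d),\qquad s_j\ge mp\,s_{j+1}\quad(j\le h),\qquad \sum_{j=1}^dM_js_j=\frac{2E}{K}.\tag{5}$$

The numbers $K,h,D,d$ are constants and $|\mathcal G|\le(3m)^D$. All the quantities above are therefore bounded by a polynomial in $m$, and the construction that follows takes polynomial time.

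### 4.2 Locations and requests

Number the terminals $a=0,\dots,r-1$. These numbers are distinct in $\mathbb F$ because $p>m>r$. For the $q$-TSPPDF, the first $q$ terminals *send* items to the hub and the other $q$ *receive* items from it. For the $q$-DTSPMS, all terminals receive.

Both depots are at the origin. The sending terminals, the hub and the receiving terminals begin, in this order, at the abscissas $s_0,2s_0,\dots,(r+1)s_0$. Let $o_a$ be the abscissa at which terminal $a$ begins, and $o$ that of the hub.

A *site* is a pair $(g,C)$, where $g\in\mathcal G$ and $C$ is a coset of $H_g$. There are at most $N$ sites, and we number them $\sigma=0,1,\dots$.

There is one *bundle* $(a,g,y)$ for every terminal $a$, test $g$ and *label* $y\in\mathbb F^d$, so each terminal has $N$ bundles. The site of this bundle is

$$(g,\ y-av+H_g),\qquad v\in A_g,\tag{6}$$

which does not depend on the choice of $v$. Reading the coordinates of $y$ as integers in $\{0,\dots,p-1\}$, put $\lambda(y)=\sum_{j=1}^dy_js_j$.

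Each request has an *outer end* in its terminal and an *inner end* in its site. The outer end is the pickup if the terminal sends, and the delivery if it receives. We use three versions of the instance. Let $(a,g,y)$ be a bundle with site number $\sigma$.

- **Planar version.** The bundle has $\ell^2$ requests, indexed by $(t,t')\in\{0,\dots,\ell-1\}^2$. The outer end is $(o_a+\lambda(y)+t,\ 0)$ and the inner end is $(o+\sigma\ell+t',\ t)$.
- **Linear version.** This is the projection of the planar version onto the first axis. We use it only for $q=1$.
- **Metric version.** Each site is a copy of a given finite metric space $X$ of diameter at most $\ell$, and all its points have abscissa $o+\sigma\ell$. The bundle has one request for each point of its site, with that point as inner end and with outer end at abscissa $o_a+\lambda(y)$. Two locations that are not in a common site are at distance equal to the difference of their abscissas.

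**Observation 1** *Two outer ends in the same terminal with different labels are at distance at least $s_d/2$. If their labels first differ in a coordinate $j\le h$, the distance is at least $s_j/2$.*

**Proof.** By (5) we have $(p-1)s_i\le s_{i-1}-s_i$, and hence $\sum_{i>j}(p-1)s_i\le s_j-s_d$ for every $j$. If the labels first differ in coordinate $j$, the distance is thus at least $s_d-\ell\ge s_d/2$. For $j\le h$, the same bound applied to $j+1$ gives

$$\ell+\sum_{i>j}(p-1)s_i\le\ell+p\,s_{j+1}-s_d\le s_j/m,\tag{7}$$

so the distance is at least $s_j-s_j/m\ge s_j/2$. $\square$

By (7) with $j=0$, each terminal has width at most $s_0/m$. The hub has width at most $N\ell\le s_1\le s_0/m$. These $r+1$ areas are therefore more than $\ell$ apart. In the metric version, each site is then at distance at least $\ell$ from all other locations, so the triangle inequality holds. In all versions, the hub has diameter at most $2N\ell\le\ell^2/K$, and the whole instance has diameter at most $(r+3)s_0$.

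### 4.3 A short route in case (Y)

**Proposition 5** *Suppose that (Y) holds and, in the metric version, that $X$ has a tour of length at most $\ell^2$. Then there is a solution of cost at most $\big(1+\frac{7r+2}{K}\big)E$ in which every lane or stack receives exactly $n/q$ requests.*

**Proof.** Take $V$ from Proposition 4(i), and choose $v(g)\in V\cap A_g$ for each test $g$. For $g\in\mathcal G$ and $x\in\mathbb F^d$, the *round* $(g,x)$ consists of the $r$ bundles

$$(a,\ g,\ x+a\,v(g)),\qquad a=0,\dots,r-1.$$

The $N$ rounds partition the bundles. By (6), all bundles of the round $(g,x)$ have the site $(g,x+H_g)$. Sort the rounds lexicographically by $(v_1,x_1,v_2,x_2,\dots,v_d,x_d)$, where $v=v(g)$, breaking ties arbitrarily.

Within a bundle, order the requests by increasing $t$, letting $t'$ increase when $t$ is even and decrease when $t$ is odd. In the metric version, follow the tour of $X$ instead. Together with the order of the rounds, this orders the requests of each terminal.

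The vehicle serves the areas from left to right. In each terminal it follows the order just defined. At the hub it takes the rounds in order, and in each round it runs through the request indices once, making the $r$ inner stops with a given index consecutively. These $r$ stops have the same location.

Assign the requests of terminal $a$ to lane or stack $a\bmod q$. In the $q$-TSPPDF, lane $a$ is loaded with the requests of terminal $a$ and then with those of terminal $a+q$, and it is unloaded in the same order. In the $q$-DTSPMS, the path through the hub gives the pickup tour, and the path through the terminals, reversed, gives the delivery tour. Both solutions are feasible.

At the hub, a round costs at most $\ell^2$ and the move to the next round at most $\ell^2/K$. The total is at most $E+E/K$.

Now fix a terminal $a$ and a coordinate $j$. Cut the list of rounds into blocks on which $(v_1,x_1,\dots,v_{j-1},x_{j-1},v_j)$ is constant. There are at most $p^{j-1}\nu_j(V)\le M_j/p$ blocks. Within a block $x_j$ is nondecreasing, so $y_j=(x_j+av_j)\bmod p$ wraps around at most once and has total variation at most $2p$. Passing to the next block adds at most $p$. The total variation of $y_j$ along the list is thus at most $3M_j$, and by (5) that of $\lambda(y)$ is at most $6E/K$. The offsets $t$ add at most $2\ell N\le E/K$. Each terminal therefore costs at most $7E/K$.

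Finally, at most $r+3$ arcs join different areas or are incident to a depot. They cost at most $(r+3)^2s_0\le K^2E/(Kh)\le E/K$ in total. $\square$

### 4.4 Shared bundles

For the rest of Section 4, a *route* is a solution with $q$ FIFO lanes, whether $r=2q$ or $r=q$. Lower bounds for such routes also apply to the $q$-DTSPMS. Indeed, its pickup tour followed by its reversed delivery tour gives a route of no greater cost, with the stacks as lanes.

A *visit* is a maximal sequence of consecutive stops of the route in one site. A bundle is *shared* if some visit contains one of its stops together with a stop of another bundle. Otherwise it is *private*. The next proposition is the main step of the proof.

**Proposition 6** *In case (N), a route of cost $T\le KE$ has at most $N/K$ shared bundles.*

**Proof.** In every visit that involves at least two bundles, choose two of its requests from different bundles, and call them its first and second *reference*. For each shared bundle, choose a *witness*, namely one of its requests whose inner stop lies in such a visit. Also choose a *partner*, namely a reference of that visit which belongs to another bundle.

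Classify the shared bundles by the terminal and lane of the witness, the terminal and lane of the partner, and whether the partner is the first or the second reference. There are at most $2q^2r^2\le K$ classes. It suffices to show that each class has at most $N/K^2$ members. Fix a nonempty class, with witnesses from terminal $a$ and partners from terminal $b$.

List its bundles in the order in which the route makes the inner stops of their witnesses. Two witnesses in the same visit have the same partner, and a witness in a later visit has a later partner. The inner stops of the partners thus also occur in the order of the list, possibly with consecutive repetitions. All witnesses have the same terminal and lane, so the FIFO rule forces their outer stops to occur in the order of the list. The same holds for the partners. Hence the path through the outer ends of the witnesses and the path through the outer ends of the partners, both taken in list order, have combined length at most $2T$.

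Let $R$ be the set of pairs $(y,y')$ formed by the labels of a witness and its partner. Let $R_j$ be the number of distinct pairs obtained by cutting both labels to their first $j$ coordinates. Thus $R_0=1$ and $R_d=|R|$.

Consider two consecutive members of the list with different label pairs, and let $i$ be the first coordinate in which either label changes. This step can create a new pair of prefixes of length $j$ only if $j\ge i$. By Observation 1, it contributes at least $s_d/2$ to the combined length, and at least $s_i/2$ if $i\le h$. Since $\sum_{j\ge i}s_j\le2s_i$, we obtain

$$\sum_{j=0}^hs_j(R_j-1)\le8T,\qquad s_d(R_d-1)\le4T.$$

Substituting (4), and using $T\le KE$ and $\sum_j1/M_j\le2$, gives

$$\sum_{j=0}^h\frac{R_j}{M_j}\le10K^2h,\qquad \frac{R_d}{M_d}\le5K^2D.\tag{8}$$

Let $(a,g,y)$ be a bundle of the class. Its partner has the same site, and so belongs to a bundle $(b,g,y')$ with the same test $g$. We have $(y,y')\in R$ and, by (6),

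$$y-y'\in(a-b)v+H_g,\qquad v\in A_g.\tag{9}$$

Suppose first that $a\ne b$. For each $y\in\mathbb F^d$ define

$$Z_y=\{(y-y')/(a-b):(y,y')\in R\}.$$

This set does not depend on $g$. By (9), the bundle $(a,g,y)$ can belong to the class only if $Z_y$ meets $A_g$. For fixed $y$, the map $y'\mapsto(y-y')/(a-b)$ is a bijection in each coordinate, so $\nu_j(Z_y)$ is the number of prefixes of length $j$ of the labels $y'$ paired with $y$. As $p^{d-j}$ labels $y$ have a given prefix of length $j$, it follows that $\sum_y\nu_j(Z_y)\le p^{d-j}R_j$. Summing (3) over $y$ and using (8), the size of the class is at most

$$\begin{aligned}|\mathcal G|\sum_y\Pr[Z_y\cap A_g\ne\emptyset]&\le N\Big(\frac4{\eta h^2}\sum_{j=0}^h\frac{R_j}{M_j}+\frac{R_d}{mM_d}\Big)\\ &\le N\Big(\frac{40K^2}{\eta h}+\frac{5K^2D}{m}\Big)\le\frac N{K^2}.\end{aligned}$$

The last inequality follows from the choices of $h$ and $m$.

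Suppose now that $a=b$. The witness and its partner lie in different bundles, so $y\ne y'$, and (9) gives $y-y'\in H_g\setminus\{0\}$. By Proposition 4(ii) and (8), the size of the class is at most

$$\frac{|\mathcal G|R_d}{m^{h+2}}=\frac{NR_d}{mM_d}\le\frac N{K^2}.\qquad\square$$

### 4.5 Private bundles

**Proposition 7** *A route with $k$ private bundles costs at least $k\ell^2$ in the planar version, and also in the linear version with $q=1$. In the metric version it costs at least $k$ times the length of a shortest tour of $X$.*

**Proof.** In the planar and metric versions, charge to each private bundle the arcs that leave its inner stops. No arc is charged twice.

In the planar version, the $\ell^2$ inner stops of a bundle lie at distinct integer points. If the bundle is private, none of them is immediately followed by a stop at the same point. Each charged arc thus has length at least 1.

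In the metric version, the visits containing a private bundle partition its copy of $X$ into paths. Each path is followed by an arc that leaves the site and has length at least $\ell$, which bounds the diameter of $X$. Replacing these arcs by arcs that join the paths into a cycle gives a tour of $X$ no longer than the amount charged.

The linear version needs a different argument, because the inner ends of a bundle occupy only $\ell$ points. The outer end of a request determines $a$, $y$ and $t$, and its inner end determines $g$ and $t'$. Hence no two requests have both the same pickup location and the same delivery location.

Define the *time* of a stop as the distance traveled before reaching it. This is a positive integer not exceeding the cost of the route. Since $q=1$, the pickups and the deliveries are made in the same order. From each request to the next in this order, either the pickup time or the delivery time increases strictly. Mark the pickup of the earlier request if the pickup time increases strictly, and mark its delivery otherwise. For the last request, mark the pickup.

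The marked pickups have distinct times, and so do the marked deliveries. Suppose that a marked pickup and a marked delivery have the same time. Then these two stops, and all stops between them, are at one point. This point lies in the hub, since no terminal has both pickups and deliveries. The two stops are thus in the same visit. Their bundles come from different terminals, so both are shared. It follows that the marked stops of the $k\ell^2$ requests in private bundles have distinct times, and the route costs at least $k\ell^2$. $\square$

## 5 Approximation Thresholds

**Proof of Theorems 1 and 2.** The upper bounds were proved in Section 2. For the lower bounds, use the linear version for Theorem 1 and the planar version for Theorem 2. In case (Y), Proposition 5 gives

$$\mathrm{OPT}\le\Big(1+\frac{7r+2}{K}\Big)E,\tag{10}$$

even with stacks of capacity $n/q$. In case (N), Proposition 6 shows that every route either costs more than $KE$ or has at least $rN-N/K$ private bundles. Since $K\ge r$, Proposition 7 gives

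$$\mathrm{OPT}\ge\Big(r-\frac1K\Big)E,\tag{11}$$

even with uncapacitated stacks. For a large enough constant $K$, the ratio of the right-hand sides of (11) and (10) exceeds $r-\varepsilon$, and Proposition 2 yields the hardness.

In the linear version there are $n=2E$ requests, all directed to the right, and all locations are integers between $0$ and $4s_0\le n$. $\square$

**Proof of Theorem 3.** Take $K\ge\gamma r$. From one Boolean formula, construct both a triple system as in Proposition 2 and a metric TSP instance $I$. Scale $I$ so that its optimum is at most $\ell$ if the formula is satisfiable and more than $\gamma\ell$ otherwise. We may assume that $I$ has diameter at most $\ell/2$. If it does not, the formula is unsatisfiable, and we replace $I$ by $\lceil2\gamma\rceil+1$ points at mutual distance $\ell/2$.

Form $X$ by gluing $\ell$ copies of $I$ at one common point, measuring distances between different copies through that point. Then $X$ has diameter at most $\ell$. Tours of the copies can be concatenated, and any tour of $X$ splits at the common point into closed walks covering the separate copies. The optimum of $X$ is therefore $\ell$ times that of $I$.

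Use the metric version with this $X$. If the formula is satisfiable, (10) holds. Otherwise, Propositions 6 and 7 give $\mathrm{OPT}\ge\gamma(r-1/K)E$. Taking $K$ large completes the proof. $\square$

Karpinski et al. (2015) established the hypothesis of Theorem 3 for every $\gamma\in(1,123/122)$. The metric TSPPDF is thus NP-hard to approximate within any constant below $123/61$, which exceeds 2. Conversely, Proposition 1 turns a $\rho$-approximation for the metric TSP into approximations with ratios $2q\rho$ and $q\rho$, so the same multipliers appear in the upper and lower bounds.

We now return to the quality of relaxations.

**Corollary 1** *For the Euclidean TSPPDF in fixed dimension, one can compute in polynomial time a bound $LB$ with $\mathrm{OPT}/(2+\varepsilon)\le LB\le\mathrm{OPT}$. Unless P = NP, no polynomial-time algorithm always computes a bound with $\mathrm{OPT}/(2-\varepsilon)\le LB\le\mathrm{OPT}$, even on a line.*

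**Proof.** Compute a tour for $\hat c$ of length $L\le(1+\varepsilon/2)\hat z$. By Proposition 1, $\mathrm{OPT}\le L\le(2+\varepsilon)\mathrm{OPT}$, so we can take $LB=L/(2+\varepsilon)$. A bound of the second kind would be at most $\theta$ when $\mathrm{OPT}\le\theta$ and larger than $\theta$ when $\mathrm{OPT}>(2-\varepsilon)\theta$. By Theorem 1, this implies P = NP. $\square$

In terms of the percentage gap $100(\mathrm{OPT}-LB)/\mathrm{OPT}$, the threshold is 50%. By the equivalence of separation and optimization (Grötschel et al., 1981), the negative statement covers the relaxation of Cordeau et al. (2010) strengthened by any valid inequalities of polynomial encoding length that can be separated in polynomial time. It also covers any branch-and-cut algorithm that is stopped after polynomial time.

## 6 Conclusions

We have shown that, unless P = NP, the uncapacitated single-depot TSPPDF has approximation threshold 2 in every fixed Euclidean dimension. Interleaving pickups with deliveries can almost halve the length of a route, but it is NP-hard to decide whether almost all or almost none of this saving is available. No polynomial-time algorithm therefore improves by a constant on the worst-case ratio obtained by collecting every item before delivering any. In the plane, the same is true of the savings offered by additional lanes or stacks.

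These are worst-case statements. The instances are of polynomial size, but the degree is very large, and the results do not predict the gaps on small benchmark instances.

Two questions remain open. The first is the threshold on the line for $q\ge2$, since the linear case of Proposition 7 uses a single lane. The second is the threshold of the TSPPDF when the vehicle capacity is a fixed constant, since the route of Proposition 5 carries about half of the items at once.
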